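# Sharp growth conditions and iteration complexity for feasible-start proximal augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adeoye, Latafat and Bemporad proved that their feasible-start proximal augmented Lagrangian method reaches an ε-KKT point of a nonconvex problem in finitely many iterations. They require a lower bounded objective, and superlinear growth of both the penalty schedule and the proximal stepsize. We determine the worst-case behavior of this method. Under weaker assumptions, the ε-KKT iterates have density one. For schedules $k^\alpha$ and $k^{\alpha_\gamma}$, the outer iteration complexity is $\Theta(\varepsilon^{-2/(\alpha-1)}+\varepsilon^{-2/\alpha_\gamma})$, and for $\alpha\le1$ the method can fail even if all subproblems are solved globally. This threshold disappears under a regularity condition at the initial point alone: the unchanged method then has complexity $\Theta(\varepsilon^{-2/\alpha}+\varepsilon^{-2/\alpha_\gamma})$ for every $\alpha>0$. Finally, a variant with primal-dual resets needs neither regularity nor superlinear growth, admits constant and even vanishing stepsizes, and has complexity $\Theta(\varepsilon^{-2/\alpha}+\varepsilon^{-2/(1+\alpha_\gamma)})$.

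**2020 AMS Subject Classification:** Primary 65K05, 90C30; Secondary 90C26, 90C60.

## 1 Introduction

This paper concerns the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x):=f_1(x)+f_2(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0. \tag{1.1}
$$
The functions $f_1:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^1$, and $f_2$ is proper, closed and convex.

The augmented Lagrangian method (ALM) of Hestenes [10] and Powell [16] alternates the minimization of a penalized Lagrangian with an update of the multipliers. Rockafellar's proximal version (P-ALM) [19] adds $\frac1{2\gamma_k}\|x-x^k\|^2$ to the subproblem. For nonconvex problems, convergence is usually secured by projecting the multipliers onto a bounded set [3].

Adeoye, Latafat and Bemporad [1] keep the classical multiplier update. Their method, FS-P-ALM, instead restarts the inner solver from a known feasible point $x^0$ when the augmented Lagrangian is too large. If a constraint residual does not decrease enough, the corresponding penalty is raised to a multiple of $\phi(k)$. The stepsize $\gamma_k$ is kept above a second schedule $\phi_\gamma(k)$.

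The main theorem of [1] assumes that $f$ is bounded below and that both schedules are superlinear with bounded successive ratios. It concludes that the proximal residual vanishes, that the constraint residual vanishes along a subsequence, and that an ε-KKT point is eventually produced.

### 1.1 Motivation and contributions

Iteration complexity and matrix-valued proximal terms are left as open directions in [1]. The closest quantitative result is that of Grapiglia and Yuan [9]. For a smooth, nonproximal feasible-start ALM with one penalty, a different progress test and $\phi(k)=k^\alpha$, they obtain $O(\varepsilon^{-2/(\alpha-1)})$ outer iterations. This bound deteriorates badly for slow schedules, which are the ones intended to avoid ill-conditioning. For the value $\alpha=1.01$ used in [1], it reads $O(\varepsilon^{-200})$. To our knowledge, neither its sharpness nor the need for superlinear growth has been settled.

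We answer these questions. For lower bounded objectives and the *power schedules*
$$
\phi(k)=(k+1)^\alpha,\qquad\phi_\gamma(k)=\hat\gamma\,(k+1)^{\alpha_\gamma},\qquad \hat\gamma>0, \tag{1.2}
$$
the worst-case number of outer iterations is as follows.

| Method | Extra hypothesis | Exponents | Iterations |
|---|---|---|---|
| FS-P-ALM | none | $\alpha>1,\ \alpha_\gamma>0$ | $\Theta(\varepsilon^{-2/(\alpha-1)}+\varepsilon^{-2/\alpha_\gamma})$ |
| FS-P-ALM | none | $0<\alpha\le1,\ \alpha_\gamma>0$ | may never terminate |
| FS-P-ALM | regular start | $\alpha>0,\ \alpha_\gamma>0$ | $\Theta(\varepsilon^{-2/\alpha}+\varepsilon^{-2/\alpha_\gamma})$ |
| Algorithm 2 | none | $\alpha>0,\ \alpha_\gamma>-1$ | $\Theta(\varepsilon^{-2/\alpha}+\varepsilon^{-2/(1+\alpha_\gamma)})$ |

Theorem 3.1 contains the main theorem of [1]. It allows objectives that are unbounded below, arbitrarily slow growth of $\gamma_k$, any number of penalties, and semidefinite proximal matrices. It also shows that only $o(\log K)$ of the first $K$ constraint residuals exceed a given tolerance. With one penalty the whole residual sequence vanishes. With the two penalties of [1], we show that it can be unbounded.

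Theorem 3.3 improves the exponent $2/(\alpha-1)$ to $2/\alpha$ without changing the method. The penalty needed for accuracy ε thereby drops from order $\varepsilon^{-2\alpha/(\alpha-1)}$ to order $\varepsilon^{-2}$. A constraint qualification is imposed only at $x^0$. For inequality constraints, a strictly feasible start suffices.

### 1.2 Other related work

Restarts from a feasible point appear in Lu and Zhang [15], who tie the penalty to the size of the multipliers. Evens et al. [8] relaxed the penalty rule of [9] for equality constraints. Our starting point is the bound on the scaled multipliers in [9, Lemma 2.5] and [1, Section 4]. The treatment of successful iterations in Lemma 4.4 also follows [9]. The main new step is to retain the slack in the multiplier bound and show that it controls the residuals.

With geometric penalty growth, safeguarded methods need only polylogarithmically many outer iterations [2, 4]. Outer iteration counts should therefore be compared for a given schedule. We do not estimate inner iterations. Constant proximal parameters with classical multiplier updates are analyzed in [14, 20], under regularity of the Jacobian on a region containing the iterates. Kong, Melo and Monteiro [12] use a single Slater point to control the multipliers for convex constraints, and Lemma 4.5 is a nonconvex counterpart of that idea. Lin, Ma and Xu [13] analyze a feasible-start proximal penalty method under Lipschitz assumptions.

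Kanzow and Steck [11] showed that the unsafeguarded ALM can behave worse than the safeguarded one. Dolgopolik [6] gave an example that oscillates between global solutions. Our examples start from feasible points and give matching rates.

### 1.3 Organization

Section 2 contains the assumptions. Section 3 recalls the method and states the main results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats the variant with primal-dual resets.

### 1.4 Notations

We write $c=(h,g)$, $y=(\lambda,\mu)$ and $d=p+m\ge1$, and $J$ is the Jacobian of $c$. Let $\mathcal C=\{0\}^p\times\mathbb R^m_-$ and $Y=\mathbb R^p\times\mathbb R_+^m$, and let $\Pi$ be the projection onto $Y$. The constraint violation is $v(x)=\operatorname{dist}(c(x),\mathcal C)$. For $P\succeq0$ we set $\|z\|_P^2=\langle z,Pz\rangle$. A set $S\subseteq\mathbb N$ has *density one* if $|S\cap[1,K]|/K\to1$. The letters $C$ and $\kappa$ denote positive constants, independent of $k$, $K$ and $\varepsilon$, whose values may change from line to line.

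## 2 Assumptions and preliminaries

**Assumption 2.1 (Problem assumptions).** In addition to the properties stated after (1.1):

1. a point $x^0\in\operatorname{dom}f_2$ with $c(x^0)\in\mathcal C$ is given;
2. there are $a\ge0$ and $f^\star\in\mathbb R$ such that $f(x)+\frac a2v(x)^2\ge f^\star$ for all $x$.

The setting of [1] is $a=0$. The general case is Rockafellar's quadratic growth condition [18]. It holds for every $a>0$ when an indefinite quadratic plus an $\ell_1$ term is minimized over an intersection of ellipsoids. That problem appears in the experiments of [1], although its objective is unbounded below.

We use the optimality notion of [1, 4].

**Definition 2.2 (ε-KKT optimality).** A pair $(x,y)\in\mathbb R^n\times Y$ is an ε-KKT point if
$$
\|x-\operatorname{prox}_{f_2}(x-\nabla f_1(x)-J(x)^\top y)\|_\infty\le\varepsilon,\qquad\|\Pi c(x)\|_\infty\le\varepsilon,
$$
and $\mu_j=0$ for every $j$ with $g_j(x)<-\varepsilon$.

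For a positive definite diagonal matrix $P$, a coordinatewise computation gives
$$
\ell_P(z,y):=\tfrac12\|\Pi(y+Pz)\|_{P^{-1}}^2-\tfrac12\|y\|_{P^{-1}}^2=\min_{u\in z-\mathcal C}\left\{\langle y,u\rangle+\tfrac12\|u\|_P^2\right\}. \tag{2.1}
$$
The minimum is attained at $u=P^{-1}(\Pi(y+Pz)-y)$. The function $\ell_P(\cdot,y)$ is convex, with gradient $\Pi(y+Pz)$. By (2.1),
$$
\ell_P(z,y)\ge\langle y,z\rangle\ \text{ if }y\in Y,\qquad\ell_P(z,y)\le0\ \text{ if }z\in\mathcal C. \tag{2.2}
$$

## 3 The inexact feasible-start proximal ALM

Partition the constraints into $q$ blocks, and let $z_i$ denote block $i$ of $z\in\mathbb R^d$. The diagonal matrix $P_k$ has the entry $\rho_{i,k}$ on block $i$.

**Algorithm 1 (FS-P-ALM [1], with blocks and proximal matrices).**

*Require:* $x^0$ as in Assumption 2.1 and $y^0\in Y$; $\rho_{i,0}>a$, $\hat\rho_i>0$ and $\xi_i\ge1$; $\beta\in(0,1)$ and $\delta,\gamma_0>0$; positive tolerances $\tau_k\to\tau$; positive schedules $\phi,\phi_\gamma$. Set $r^0=0$.

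*For* $k=0,1,2,\dots$

1. Choose $0\preceq Q_k\preceq\gamma_k^{-1}I$ and define
$$
\psi_k(x)=f_1(x)+\ell_{P_k}(c(x),y^k)+\tfrac12\|x-x^k\|_{Q_k}^2,\qquad\Psi_k=\psi_k+f_2.
$$
2. If $\Psi_k(x^k)\le f(x^0)+\frac12\|x^0-x^k\|^2_{Q_k}$, let $\hat x^k=x^k$. Otherwise *restart*: $\hat x^k=x^0$.
3. Find $x^{k+1}$ such that
$$
\Psi_k(x^{k+1})\le\Psi_k(\hat x^k),\qquad\|x^{k+1}-\operatorname{prox}_{f_2}(x^{k+1}-\nabla\psi_k(x^{k+1}))\|_\infty\le\tau_k.
$$
4. Let $y^{k+1}=\Pi(y^k+P_kc(x^{k+1}))$ and $r^{k+1}=P_k^{-1}(y^{k+1}-y^k)$.
5. For each $i$, keep $\rho_{i,k+1}=\rho_{i,k}$ if $\|r_i^{k+1}\|_\infty\le\beta\|r_i^k\|_\infty$. Otherwise block $i$ *fails at* $k+1$, and $\rho_{i,k+1}=\max\{\xi_i\rho_{i,k},\hat\rho_i\phi(k+1)\}$.
6. Let $\gamma_{k+1}=\max\{\delta\|x^0-x^{k+1}\|^2,\phi_\gamma(k+1)\}$.

The method of [1] has $Q_k=\gamma_k^{-1}I$, one block for $h$ and one for $g$. Its nonproximal version has $Q_k=0$. The descent requirement in Step 3 is also imposed in [1, Section 4], and the convention $r^0=0$ affects only the first progress test. Appendix A shows that Step 3 can always be carried out.

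The proximal residual is $e_k=\|Q_{k-1}(x^k-x^{k-1})\|$. Call an index $k\ge1$ *ε-accurate* if $\|r^k\|_\infty\le\varepsilon$ and $e_k\le\varepsilon$. At such an index, $(x^k,y^k)$ is a $(\tau_{k-1}+\varepsilon)$-KKT point (Lemma 4.1). Let
$$
n_\varepsilon(K)=\#\{k\in(K,2K]:k\text{ is not }\varepsilon\text{-accurate}\}.
$$
If $n_\varepsilon(K)\le K/2$ and $\tau_k\le\varepsilon$ for $k\ge K$, then at least half of the iterates with indices in $(K,2K]$ are $2\varepsilon$-KKT points. Our complexity bounds take this form and apply to $\varepsilon\in(0,1]$.

**Theorem 3.1 (Convergence and complexity).** Let Assumption 2.1 hold, and suppose that $\phi(k)/k\to\infty$ and $\phi_\gamma(k)\to\infty$. Every run of Algorithm 1 has the following properties.

1. $\sum_{k=1}^K\gamma_{k-1}e_k^2\le CK$. In particular, $e_k\to0$ if $\phi_\gamma(k)/k\to\infty$.
2. For each $\varepsilon>0$, $\#\{k\le K:\|r^k\|_\infty>\varepsilon\}=o(\log K)$. If $q=1$, then $r^k\to0$.
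3. For each $\varepsilon>\tau$, the indices at which $(x^k,y^k)$ is an ε-KKT point have density one.
4. For the power schedules with $\alpha>1$ and $\alpha_\gamma>0$, the count in part 2 is at most $C(\varepsilon^{-2/(\alpha-1)}+\log\log K)$ for $K\ge3$, and
$$
n_\varepsilon(K)\le K/2\quad\text{for all }K\ge C\left(\varepsilon^{-2/(\alpha-1)}+\varepsilon^{-2/\alpha_\gamma}\right).
$$

The constants depend on the problem only through $a$, $d$ and $f(x^0)-f^\star$.

The next assumption ensures that restarts make progress. Put $\omega_k=\|P_k\|+\|y^k\|$.

**Assumption 3.2 (Regular start).** There are $\sigma,L>0$ and a compact convex set $Z\ni x^0$, on which $f_2$ is bounded above, such that:

1. $\{u:\|u\|\le\sigma\}\subseteq c(x^0)+J(x^0)(Z-x^0)-\mathcal C$;
2. at each restart, $\Psi_k(x^{k+1})\le U_k(x)$ for all $x\in Z$, where
$$
U_k(x)=\psi_k(x^0)+\langle\nabla\psi_k(x^0),x-x^0\rangle+f_2(x)+\tfrac{L\omega_k}2\|x-x^0\|^2.
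$$

If $p=0$ and $g(x^0)<0$, both conditions hold with $Z=\{x^0\}$, for every inner solver. In general, the first follows from Robinson's constraint qualification [17] at $x^0$. The second is a Cauchy decrease condition, which monotone proximal gradient methods with backtracking satisfy if $\nabla f_1$ and $J$ are Lipschitz near $x^0$. Appendix A gives the details.

We call $\phi$ *moderate* if it is nondecreasing and unbounded and $\sup_k\phi(2k)/\phi(k)<\infty$. Examples are $(k+1)^\alpha$ for any $\alpha>0$, and $\log(k+2)$.

**Theorem 3.3 (Complexity from a regular start).** Let Assumptions 2.1 and 3.2 hold. Suppose that all $\xi_i=1$, that $\phi$ is moderate, and that $\phi_\gamma(k)\to\infty$. If $a>0$, suppose also that $\phi(k)/k\to\infty$. Then parts 1 and 3 of Theorem 3.1 hold. For power schedules satisfying these hypotheses,
$$
n_\varepsilon(K)\le K/2\quad\text{for all }K\ge C\left(\varepsilon^{-2/\alpha}+\varepsilon^{-2/\alpha_\gamma}\right).
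$$

In both theorems the term $\varepsilon^{-2/\alpha_\gamma}$ is absent if $Q_k\equiv0$. The following result shows that the bounds are sharp.

**Theorem 3.4 (Lower bounds).** Let $\phi$ and $\phi_\gamma$ be nondecreasing, with $\phi_\gamma$ unbounded. Take $y^0=0$, $\xi_i=1$, $\rho_{i,0}=\hat\rho_i\phi(0)$, $\gamma_0=\phi_\gamma(0)$, and $Q_k=\theta\gamma_k^{-1}I$ with a fixed $\theta\in\{0,1\}$. For each of the following statements there is a problem satisfying Assumption 2.1 with $a=0$, and a run of Algorithm 1, for which it holds.

1. *One equality.* Part 3 of Theorem 3.1, with $\tau=0$, fails unless $\phi(k)/k\to\infty$. For power schedules and all $k\ge1$,
$$
v(x^k)\ge\kappa k^{(1-\alpha)/2},\qquad|\nabla f_1(x^k)+J(x^k)^\top y^k|=e_k\ge\kappa\theta k^{-\alpha_\gamma/2}.
$$
2. *Two inequalities, $q=1$, $g(x^0)<0$.* For power schedules, $v(x^k)\ge\kappa k^{-\alpha/2}$ and the stationarity bound of part 1 hold for all $k\ge1$.
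3. *One equality and one inequality, $q=2$.* For power schedules with $\alpha>1$, $\limsup_k|h(x^k)|=\infty$. For large $K$, at least $\kappa\log\log K$ indices $k\le K$ have $|h(x^k)|\ge1$.
4. *Global minimization, $q=1$.* Fix power schedules and a sufficiently small $\varepsilon>0$. Every $x^{k+1}$ is a global minimizer of $\Psi_k$. If $0<\alpha\le1$, no iterate is an ε-KKT point. If $\alpha>1$, no iterate with $k\le\kappa\varepsilon^{-2/(\alpha-1)}$ is one.

In parts 1–3, $n=1$, $f_2=0$, the data are $C^\infty$, and each $x^{k+1}$ is a strict local minimizer of $\Psi_k$. In part 4, the problem has two variables and two equalities, polynomial data on a box, and $f(x^0)-\inf f=2$.

**Remark 3.5 (The growth threshold).** For nondecreasing $\phi$ and $\xi_i=1$, superlinear growth is thus necessary and sufficient for part 3 of Theorem 3.1 to hold on all problems. Moreover, the subsequence in the main theorem of [1] can be replaced by the whole sequence when one penalty is used, but not when two are used.

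## 4 Convergence analysis

Assumption 2.1 holds throughout this section. Put $\underline\rho=\min_i\rho_{i,0}$, $\hat\rho=\min_i\hat\rho_i$ and $b=f(x^0)-f^\star+\frac1{2\delta}$. Define $M_k=\frac12\|y^k\|^2_{P_k^{-1}}$ and, for $k\ge1$,
$$
N_k=\tfrac12\|y^k\|^2_{P_{k-1}^{-1}},\qquad D_k=\tfrac12\|r^k\|^2_{P_{k-1}},\qquad T_k=\tfrac12\|x^k-x^{k-1}\|^2_{Q_{k-1}}.
$$
Since the penalties do not decrease, $M_k\le N_k$. The slack in the multiplier bound is
$$
\Lambda_k=M_{k-1}+b+\tfrac a2\|r^k\|^2-N_k.
$$

The first lemma collects standard properties of the multiplier update; compare [1, 4].

**Lemma 4.1 (Residuals).** For $k\ge1$, we have $v(x^k)\le\|r^k\|$ and
$$
\langle y^k,c(x^k)\rangle=\langle y^k,r^k\rangle=N_k-M_{k-1}+D_k. \tag{4.1}
$$
If $k$ is ε-accurate, then $(x^k,y^k)$ is a $(\tau_{k-1}+\varepsilon)$-KKT point.

*Proof.* On equality coordinates, $r^k$ equals $c(x^k)$. On an inequality coordinate it is at least $c(x^k)$, with equality if the new multiplier is positive. This gives the bound on $v$, the first equality in (4.1), and the feasibility and complementarity conditions. The second equality follows by expanding $M_{k-1}$ with $y^{k-1}=y^k-P_{k-1}r^k$. Finally,
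$$
\nabla\psi_{k-1}(x^k)=\nabla f_1(x^k)+J(x^k)^\top y^k+Q_{k-1}(x^k-x^{k-1}).
$$
By Step 3 and nonexpansiveness of the proximal map, the stationarity residual is at most $\tau_{k-1}+e_k$. ∎

**Lemma 4.2 (One-step bounds).** Let $\vartheta=a/\underline\rho<1$ and $B=4/(1-\vartheta)^2$. For all $k\ge0$,
$$
\Lambda_{k+1}\ \ge\ T_{k+1}+f(x^0)+\tfrac1{2\delta}-\Psi_k(x^{k+1})\ \ge\ T_{k+1}\ \ge\ \tfrac12\gamma_ke_{k+1}^2, \tag{4.2}
$$
$$
D_{k+1}\le B(M_k+b). \tag{4.3}
$$

*Proof.* We have $\Psi_k(x^{k+1})=f(x^{k+1})+N_{k+1}-M_k+T_{k+1}$ and $f(x^{k+1})\ge f^\star-\frac a2\|r^{k+1}\|^2$. These give the first inequality in (4.2). Steps 2, 3 and 6, together with (2.2), give
$$
\Psi_k(x^{k+1})\le f(x^0)+\tfrac12\|x^0-x^k\|^2_{Q_k}\le f(x^0)+\tfrac1{2\delta},
$$
which is the second. The third follows from $Q_k^2\preceq\gamma_k^{-1}Q_k$.

Next, $N_{k+1}-M_k=\langle y^k,r^{k+1}\rangle+D_{k+1}$ and $\frac a2\|r^{k+1}\|^2\le\vartheta D_{k+1}$. Thus $\Lambda_{k+1}\ge0$ implies
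$$
(1-\vartheta)D_{k+1}\le b+2\sqrt{M_kD_{k+1}}\le b+\tfrac{1-\vartheta}2D_{k+1}+\tfrac2{1-\vartheta}M_k,
$$
and (4.3) follows. ∎

**Lemma 4.3 (Multipliers control and total slack).** If $a=0$ or $\phi(k)/k\to\infty$, there is $A>0$ such that
$$
M_K+D_K+\sum_{k=1}^K\Lambda_k\le AK\qquad\text{for all }K\ge1.
$$

*Proof.* Summing the definition of $\Lambda_k$ and using $M_k\le N_k$ gives
$$
M_K+b+\sum_{k=1}^K\Lambda_k\le M_0+b(K+1)+\frac a2\sum_{k=1}^K\|r^k\|^2. \tag{4.4}
$$
By (4.3), it suffices to bound the right side by $C(K+1)$. This is immediate if $a=0$.

Let $a>0$, and let $\mathcal F_i$ be the set of indices at which block $i$ fails. The residual $r_i^k$ is zero before the first failure. Its maximum norm contracts by the factor $\beta$ at each index outside $\mathcal F_i$. Hence, by (4.3),
$$
\frac a2\sum_{k=1}^K\|r^k\|^2\le\frac{ad}{2(1-\beta^2)}\sum_i\sum_{t\in\mathcal F_i,\,t\le K}\|r_i^t\|^2\le\sum_{t=1}^K\eta_t(M_{t-1}+b),
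$$
where $\eta_t=\frac{adB}{1-\beta^2}\sum_{i:\,t\in\mathcal F_i}\rho_{i,t-1}^{-1}$.

Define $W_K=M_0+b(K+1)+\sum_{t=1}^K\eta_t(M_{t-1}+b)$. It bounds the right side of (4.4), so $W_K\le(1+\eta_K)W_{K-1}+b$. As $W_0\ge b$, induction yields
$$
W_K\le W_0\sum_{j=0}^K\exp\Big(\sum_{t=j+1}^K\eta_t\Big).
$$
At the first failure $t$ of block $i$ in $(j,K]$, use $\rho_{i,t-1}\ge\underline\rho$. At each later failure, use $\rho_{i,t-1}\ge\hat\rho\phi(t')$, where $t'$ is the preceding one. This gives
$$
\sum_{t=j+1}^K\eta_t\le C\Big(1+\sum_{t=j+1}^K\frac1{\phi(t)}\Big)\le C'+\frac12\log\frac{K+1}{j+1},
$$
because $C/\phi(t)\le\frac1{2(t+1)}$ for large $t$. Therefore
$$
W_K\le W_0e^{C'}\sum_{j=0}^K\sqrt{\frac{K+1}{j+1}}\le2W_0e^{C'}(K+1).\qquad∎
$$

A penalty can lag far behind its schedule. The next lemma shows that one large residual removes the lag. Put $\phi_*(s)=\hat\rho\inf_{j\ge s}\phi(j)$.

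**Lemma 4.4 (Penalty after a large residual).** Suppose that $D_k\le Ak$ for all $k\ge1$. For $\varepsilon\in(0,1]$ there is $k_\varepsilon\le C\log(2/\varepsilon)$ such that
$$
k\ge k_\varepsilon\ \text{ and }\ \|r_i^k\|_\infty>\varepsilon\quad\Longrightarrow\quad\rho_{i,j}\ge\phi_*(k/2)\ \text{ for all }j\ge k.
$$

*Proof.* Choose $k_\varepsilon$ so that $2Ak\beta^k\le\underline\rho\,\varepsilon^2$ for all $k\ge k_\varepsilon$. Let $t\le k$ be the last failure of block $i$, which exists because $r^0=0$. Then
$$
\varepsilon^2<\beta^{2(k-t)}\|r_i^t\|_\infty^2\le\beta^{2(k-t)}\,2Ak/\underline\rho.
$$
This forces $t>k/2$. For $j\ge k$ we obtain $\rho_{i,j}\ge\hat\rho_i\phi(t)\ge\phi_*(k/2)$. ∎

By (4.2), the slack controls the proximal residual. From a regular start it also controls the constraint residual.

**Lemma 4.5 (Slack with and without a restart).** Let $k\ge1$.

1. We always have $D_k\le\Lambda_k+\|y^k\|\|r^k\|$.
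2. If iteration $k$ does not restart, then $D_k\le\Lambda_k$.
3. If iteration $k$ restarts, Assumption 3.2 holds and $\inf_j\gamma_j>0$, then $\Lambda_{k+1}\ge\kappa\|y^k\|^2/\omega_k-C$.

*Proof.* Identity (4.1) can be written as
$$
D_k=\Lambda_k+\langle y^k,r^k\rangle-b-\tfrac a2\|r^k\|^2,
$$
which gives part 1. Without a restart, (2.2) and (4.1) yield
$$
f(x^k)+\langle y^k,r^k\rangle\le\Psi_k(x^k)\le f(x^0)+\tfrac1{2\delta}.
$$
Thus $\langle y^k,r^k\rangle\le b+\frac a2\|r^k\|^2$, which gives part 2.

For part 3 we may assume $y^k\ne0$. Put $u=-\sigma y^k/\|y^k\|$, and choose $z\in Z$ with $u\in c(x^0)+J(x^0)(z-x^0)-\mathcal C$. For $s\in[0,1]$, let
$$
x=x^0+s(z-x^0),\qquad\bar c=c(x^0)+J(x^0)(x-x^0).
$$
Since $c(x^0)\in\mathcal C$ and $\mathcal C$ is convex, $su\in\bar c-\mathcal C$.

We now bound the terms of $U_k(x)$. The linearization of $f_1$, plus $f_2$, is at most $f(x^0)+C$ on $Z$. By convexity, the linearization of the proximal term is at most
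$$
\tfrac12\|x-x^k\|_{Q_k}^2\le1/\delta+(\operatorname{diam}Z)^2/\gamma_k\le C.
$$
By convexity and (2.1), the linearization of $\ell_{P_k}(c(\cdot),y^k)$ is at most
$$
\ell_{P_k}(\bar c,y^k)\le-s\sigma\|y^k\|+\tfrac12s^2\sigma^2\omega_k.
$$
With $H=\max\{\sigma,\sigma^2+L(\operatorname{diam}Z)^2\}$, it follows that
$$
\Psi_k(x^{k+1})\le f(x^0)+C-s\sigma\|y^k\|+\tfrac12s^2H\omega_k.
$$
Take $s=\sigma\|y^k\|/(H\omega_k)\le1$ and apply the first inequality of (4.2). ∎

**Proof of Theorem 3.1.** Part 1 follows from (4.2) and Lemma 4.3. The same estimates give
$$
\#\{k\in(K,2K]:e_k>\varepsilon\}\le\frac{4AK}{\varepsilon^2\inf_{j\ge K}\phi_\gamma(j)}=o(K). \tag{4.5}
$$

*Part 2.* We may take $\varepsilon\le1$. Fix a block $i$, and let $k_1<k_2<\cdots$ be the indices $k\ge k_\varepsilon$ with $\|r_i^k\|_\infty>\varepsilon$. By Lemmas 4.3 and 4.4,
$$
\varepsilon^2\phi_*(k_j/2)<2D_{k_{j+1}}\le2Ak_{j+1}. \tag{4.6}
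$$
Since $\phi_*(s)/s\to\infty$, either the list is finite or $k_{j+1}/k_j\to\infty$. In both cases it has $o(\log K)$ members up to $K$.

Now let $q=1$, and write $\rho_k$ for the penalty. If there are finitely many failures, $r^k\to0$ geometrically. Otherwise let $t=t(k)\to\infty$ be the last failure up to $k$. Then $\rho_t=\dots=\rho_k\ge\hat\rho\phi(t)$ and $y^k=y^t+\rho_t\sum_{j=t+1}^kr^j$. Using $M_t\le At$ and $D_{t+1}\le A(t+1)$, we get
$$
\frac{\|y^k\|}{\rho_k}\le\frac{\|y^t\|}{\rho_t}+\frac{\sqrt d}{1-\beta}\|r^{t+1}\|\le C\sqrt{\frac t{\phi(t)}}\to0.
$$
By (4.3), $\|r^{k+1}\|^2\le B(\|y^k\|^2/\rho_k^2+2b/\rho_k)\to0$.

*Part 3.* Choose $\varepsilon'\in(0,1]$ with $\tau+\varepsilon'<\varepsilon$. Part 2 and (4.5) give $n_{\varepsilon'}(K)=o(K)$. Summing over dyadic intervals shows that the $\varepsilon'$-accurate indices have density one. Lemma 4.1 then gives the claim.

*Part 4.* Now (4.6) gives $k_{j+1}>\kappa\varepsilon^2k_j^\alpha$, where we may take $\kappa\le1$. With $H=(\kappa\varepsilon^2)^{-1/(\alpha-1)}\ge1$, this reads
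$$
k_{j+1}/H>(k_j/H)^\alpha.
$$
Hence at most $1+\log_\alpha\log_2K$ of the $k_j$ lie in $[2H,K]$. Adding the indices below $\max\{k_\varepsilon,2H\}$ and summing over the blocks proves the first bound.

If $K\ge\max\{k_\varepsilon,2^{1/(\alpha-1)}H\}$, then $k_j>K$ implies $k_{j+1}>2K$. Each block therefore contributes at most one index to $(K,2K]$. By (4.5), $n_\varepsilon(K)\le q+C\varepsilon^{-2}K^{1-\alpha_\gamma}$, which proves the second bound. ∎

**Proof of Theorem 3.3.** Lemma 4.3 applies, so part 1 of Theorem 3.1 and (4.5) hold. Let $\varepsilon\le1$, $K\ge k_\varepsilon$ and $\varphi=\phi_*(K/2)$. Since all $\xi_i=1$ and $\phi$ is moderate, $\|P_k\|\le C\varphi$ for $k\le2K$.

For each block, discard the first index in $(K,2K]$ at which its residual exceeds ε in the maximum norm. Consider a remaining index $k$ in this interval with $R:=\|r^k\|_\infty>\varepsilon$. Lemma 4.4, applied to a block attaining this norm, gives $D_k\ge\varphi R^2/2$.

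Suppose that $\Lambda_k<\varphi\varepsilon^2/4$. By Lemma 4.5(2), iteration $k$ restarts. By Lemma 4.5(1),
$$
\|y^k\|\ge\frac{\varphi R}{4\sqrt d}\ge\frac{\varphi\varepsilon}{4\sqrt d}.
$$
The function $s\mapsto s^2/(C\varphi+s)$ is increasing for $s\ge0$, so Lemma 4.5(3) gives $\Lambda_{k+1}\ge\kappa\varphi\varepsilon^2-C$.

Every such index $k$ therefore satisfies
$$
\Lambda_k+\Lambda_{k+1}+C\ge\kappa\varphi\varepsilon^2.
$$
Summing and using Lemma 4.3, we obtain
$$
\#\{k\in(K,2K]:\|r^k\|_\infty>\varepsilon\}\le q+\frac{CK}{\varepsilon^2\phi_*(K/2)}.
$$
Together with (4.5), this gives $n_\varepsilon(K)=o(K)$, and density one follows as before. For power schedules it gives $n_\varepsilon(K)\le q+C\varepsilon^{-2}K(K^{-\alpha}+K^{-\alpha_\gamma})$, which proves the complexity bound. ∎

## 5 Worst-case instances

We use the parameters of Theorem 3.4. Any prescribed sequences $(x^k)$ and $(y^k)$ determine $r^k$, $P_k$ and $\gamma_k$ recursively, through the definition of $r^{k+1}$ and Steps 5 and 6. They therefore determine $M_k$, $N_k$, $D_k$ and $T_k$. We always have $\rho_{i,k}\le\hat\rho_i\phi(k)$.

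**Lemma 5.1 (Realization of a run).** Let $x^0=0,x^1,\dots$ be distinct reals with $|x^k|\to\infty$. Let $y^k\in Y$ with $y^0=0$, let $c^0\in\mathcal C$, and let $F_0=0,F_1,\dots$ be a bounded sequence. Put $V_k=F_{k+1}+N_{k+1}-M_k+T_{k+1}$, and suppose that
$$
V_k\le\ell_{P_k}(c^0,y^k)\quad(k\ge0),\qquad V_k\le F_k+\langle y^k,r^k\rangle\quad(k\ge1). \tag{5.1}
$$
Then $(x^k,y^k)$ is a run of Algorithm 1 on a $C^\infty$ problem with $f_2=0$, bounded $f$, and $c(x^0)=c^0$. Each $x^{k+1}$ is a strict local minimizer of $\Psi_k$. For $k\ge1$, $c(x^k)=r^k$ and the stationarity residual equals $e_k$. At $k=0$ the stationarity residual equals 2.

*Proof.* Set $G_0=2$ and $G_{k+1}=-Q_k(x^{k+1}-x^k)$. Choose smooth functions $\chi_k:\mathbb R\to[0,1]$ with disjoint supports, equal to 1 near $x^k$ and supported within distance $1/(1+|G_k|)$ of $x^k$. The locally finite sums
$$
f(x)=\sum_{k\ge0}\chi_k(x)\left(F_k+G_k(x-x^k)+(x-x^k)^2\right),\qquad c=\chi_0c^0+\sum_{k\ge1}\chi_kr^k
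$$
are smooth, and $|f|\le\sup_k|F_k|+2$.

Near $x^{k+1}$ the map $c$ is constant, and $\Psi_k$ is a strictly convex quadratic whose derivative vanishes at $x^{k+1}$. Step 4 returns $y^{k+1}$, and $\Psi_k(x^{k+1})=V_k$. By (5.1) and (2.2), $V_k\le\min\{\Psi_k(x^0),\Psi_k(x^k)\}$. Step 3 thus holds for either outcome of Step 2. The stationarity residual at $x^k$ is $|G_k|$, since $J(x^k)=0$. ∎

**Proof of Theorem 3.4.** *Part 1.* With $\kappa_0=\min\{1/2,\delta^{-1/2}\}$, set
$$
x^k=(-1)^k\kappa_0(1-2^{-k})\sqrt{\phi_\gamma(k-1)}\qquad(k\ge1).
$$
Then $|x^k|$ increases strictly to infinity, $\gamma_k=\phi_\gamma(k)$, and
$$
\tfrac{\kappa_0}2\sqrt{\gamma_k}\le|x^{k+1}-x^k|\le\sqrt{\gamma_k}.
$$
Hence $T_{k+1}\le1/2$ and $e_{k+1}\ge\theta\kappa_0/(2\sqrt{\gamma_k})$.

Let $\Sigma_k=\sum_{j<k}\rho_j$, $\lambda^k=(-1)^k\sqrt{2\Sigma_k}$, $c^0=0$, and $F_k=-2$ for $k\ge1$. Then $N_{k+1}-M_k=1$, so $V_k\le0=\ell_{P_k}(0,y^k)$. Because the signs alternate, $D_k\ge N_k\ge1$. The algebraic identity in (4.1) gives $F_k+\langle y^k,r^k\rangle=D_k-1\ge0$. Lemma 5.1 applies, and
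$$
|h(x^{k+1})|=\frac{\sqrt{2\Sigma_{k+1}}+\sqrt{2\Sigma_k}}{\rho_k}=\frac{\sqrt2}{\sqrt{\Sigma_{k+1}}-\sqrt{\Sigma_k}}. \tag{5.2}
$$
Consequently,
$$
\frac1K\sum_{k=1}^K\frac1{|h(x^k)|}=\frac{\sqrt{\Sigma_K/2}}K\le\sqrt{\frac{\hat\rho\phi(K)}{2K}}.
$$
If the ε-KKT iterates have density one for every $\varepsilon>0$, the left side tends to infinity. Then so does $\phi(K)/K$.

The block fails at index 1. If it does not fail at $k$, then $\rho_k=\rho_{k-1}$ and (5.2) gives $|r^{k+1}|>|r^k|$, so it fails at $k+1$. Thus $\rho_k\ge\hat\rho\phi(k-1)$ for $k\ge1$. For power schedules this yields $\Sigma_k\ge\kappa k^{\alpha+1}$, and (5.2) gives the bound on $v(x^k)$.

*Part 2.* Use the same $x^k$ and $F_k$, with $c^0=(-1,-1)$. Let $\mu^{k+1}$ be $(\sqrt{2\rho_k},0)$ for even $k$ and $(0,\sqrt{2\rho_k})$ for odd $k$. For $k\ge1$ we have $N_k=1$ and $\langle y^k,r^k\rangle=2$. Hence
$$
V_k\le-M_k\le\min\{0,\ell_{P_k}(c^0,y^k)\},
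$$
which is (5.1). Lemma 5.1 gives a run with $v(x^{k+1})=\sqrt{2/\rho_k}\ge\kappa(k+1)^{-\alpha/2}$.

*Part 3.* Write $\rho_k$ and $\nu_k$ for the penalties of $h$ and $g$. We let $\mu^k$ grow while $\rho_k$ stays fixed, and then transfer its contribution to $M_k$ to the equality multiplier.

Take $x^k=k$, $c^0=0$, and $F_k=-1-\sum_{j=1}^kT_j$ for $k\ge1$. The $F_k$ are bounded because $\gamma_k\ge\delta k^2$. The multipliers defined below satisfy $N_{k+1}-M_k=1$. Thus $V_k=-\sum_{j=1}^kT_j$, and (5.1) follows from (4.1).

Set $k_0=0$. Phase $j\ge1$ starts at index $k_{j-1}$, where $\mu^{k_{j-1}}=0$. Put $H=j^2\rho_{k_{j-1}}$. As long as $(\mu^k)^2<H\nu_k$, set
$$
\lambda^{k+1}=\lambda^k,\qquad\mu^{k+1}=\sqrt{(\mu^k)^2+2\nu_k}.
$$
These steps have zero equality residual, so $\rho_k$ does not change. At the first $k$ with $(\mu^k)^2\ge H\nu_k$, set $\mu^{k+1}=0$ and choose $\lambda^{k+1}$ with
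$$
\lambda^{k+1}\lambda^k\le0,\qquad(\lambda^{k+1})^2=(\lambda^k)^2+\rho_k\left(2+(\mu^k)^2/\nu_k\right).
$$
The phase ends at $k_j=k+1$, and $|h(x^{k_j})|\ge\sqrt{H/\rho_k}=j$.

After $s\ge1$ steps of the first kind,
$$
2\nu_0(1+2/H)^{s-1}\le(\mu^{k_{j-1}+s})^2\le C(k_{j-1}+s)^{\alpha+1}.
$$
Every phase is therefore finite, and $k_j-k_{j-1}\le C(H+2)\log k_j$. Since $j\le k_{j-1}+1$, we have $H\le C(k_{j-1}+1)^{\alpha+2}$. Using $\log k_j\le\sqrt{k_j}$, we obtain $k_j\le C(k_{j-1}+1)^{2\alpha+4}$. Hence $\log\log k_j\le Cj$, which proves the claim.

*Part 4.* Let $R=2\varepsilon$, and let $f_2$ be the indicator of $[-s,s]\times[0,1]$, with $s>0$ chosen below. Writing $t=x_1/s$, define
$$
w(t)=\tfrac12t^3(5-3t^2),\qquad f_1(x)=-t^2-x_2,\qquad h(x)=R\left(w(t),\ 5t(1-t^2)\right).
$$
The start $x^0=0$ is feasible and has stationarity residual 1. The subproblems separate in $x_1$ and $x_2$, so it suffices to follow $t$.

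The function $w$ is odd, with $w(1)=1$ and $w(1/2)>1/4$. On $[0,1]$ we have $0\le w'\le2$, $w\le\frac52t^2$, and
$$
1-w=\tfrac12(1-t)^2(3t^3+6t^2+4t+2)\le\tfrac{15}2(1-t)^2.
$$
Thus $w(1-w)\le25t^2(1-t^2)^2$ there, and so
$$
\|h\|^2\ge R^2|w(t)|\ \text{ on }[-1,1],\quad\text{with equality at }t=\pm1. \tag{5.3}
$$

Let $\rho_k=\hat\rho(k+1)^\alpha$, $z_0=0$, $z_{k+1}=\rho_k-z_k$, and $u_k=z_k-\rho_k/2$. Since $z_{k+2}-z_k=\rho_{k+1}-\rho_k>0$, we have $z_k\ge\underline z:=\min\{z_1,z_2\}>0$ for $k\ge1$. With $\rho_{-1}=0$,
$$
u_k=-\tfrac12\sum_{j=0}^k(-1)^{k-j}(\rho_j-\rho_{j-1}).
$$
The increments $\rho_j-\rho_{j-1}$ are positive and monotone, so
$$
|u_k|\le\tfrac{\hat\rho}2\max\{1,\alpha(k+1)^{\alpha-1}\}. \tag{5.4}
$$
Choose $s$ so that $2s^2/\gamma_0<\min\{1/4,R^2\underline z/2\}$, and put $\zeta_k=\theta s^2/\gamma_k\le s^2/\gamma_0$.

We claim that, as long as $R^2|u_k|\le1/4$, global minimization makes $t_1,t_2,\dots$ alternate between $1$ and $-1$, with $\lambda^k=(t_kRz_k,0)$. In that case the block fails at every index, so the penalties are the $\rho_k$ above.

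Let $k\ge1$. By symmetry we may assume $t_k=-1$. The subproblem in $t$ is to minimize
$$
G(t)=-t^2-R^2z_kw(t)+\tfrac{\rho_k}2\|h\|^2+\tfrac{\zeta_k}2(t+1)^2.
$$
For $t\in[0,1]$, (5.3) and $1-w(t)\le2(1-t)$ give
$$
G(t)-G(1)\ge(1-t)\left(\tfrac12-2\zeta_k\right),
$$
$$
G(-t)-G(1)\ge\tfrac12(1-t)+2R^2z_kw(t)-2\zeta_k.
$$
The first bound is positive for $t<1$. The second is always positive, as one sees by treating $t\le1/2$ and $t\ge1/2$ separately. Thus $t_{k+1}=1$ is the unique minimizer, and $\lambda^{k+1}=(R(\rho_k-z_k),0)$.

For $k=0$ the proximal term is $\zeta_0t^2/2$. The subproblem is even and the first bound still holds, so $t_1=\pm1$. This proves the claim.

Along these iterates, $\|h(x^k)\|_\infty=2\varepsilon$. By (5.4), the induction continues forever if $\alpha\le1$ and $8\hat\rho\varepsilon^2\le1$. If $\alpha>1$, it covers all indices up to $(8\alpha\hat\rho\varepsilon^2)^{-1/(\alpha-1)}$. ∎

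## 6 An inexact proximal ALM with primal-dual resets

A restart in Algorithm 1 changes only the initial point of the inner solver. We now also reset the multiplier and the proximal center. This acts as a safeguard whose radius grows with the penalty, as in [2]. We accept multiplier updates conditionally, an idea that goes back to [5, 16], and use a proximal penalty descent argument in the spirit of [13].

There is one block. The stepsizes $\gamma_k=\phi_\gamma(k)$ are prescribed, and we work with the shifted penalty function
$$
\Phi_\rho(x,y)=f(x)+\tfrac1{2\rho}\|\Pi(y+\rho c(x))\|^2.
$$

**Algorithm 2 (P-ALM with primal-dual resets).**

*Require:* $x^0,\beta,\hat\rho,\phi,\phi_\gamma,\tau_k$ as before, and $\rho_0>0$ with $\rho_0\ge8a$. Set $(\hat x^0,\hat y^0)=(x^0,0)$ and $r^0=0$.

*For* $k=0,1,2,\dots$

1. Compute $x^{k+1}$ as in Step 3 of Algorithm 1, with $\Psi_k=\Phi_{\rho_k}(\cdot,\hat y^k)+\frac1{2\gamma_k}\|\cdot-\hat x^k\|^2$ and $\psi_k$ its smooth part.
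2. Let $y^{k+1}=\Pi(\hat y^k+\rho_kc(x^{k+1}))$ and $r^{k+1}=(y^{k+1}-\hat y^k)/\rho_k$. Obtain $\rho_{k+1}$ as in Step 5 of Algorithm 1, with $\xi=1$.
3. Let $\tilde y=y^{k+1}$ if $\Phi_{\rho_{k+1}}(x^{k+1},y^{k+1})\le\Phi_{\rho_{k+1}}(x^{k+1},\hat y^k)+\frac1{k+1}$. Otherwise let $\tilde y=\hat y^k$.
4. Let $(\hat x^{k+1},\hat y^{k+1})=(x^{k+1},\tilde y)$ if $\Phi_{\rho_{k+1}}(x^{k+1},\tilde y)\le f(x^0)$. Otherwise let $(\hat x^{k+1},\hat y^{k+1})=(x^0,0)$.

Here $e_k=\|x^k-\hat x^{k-1}\|/\gamma_{k-1}$, and $n_\varepsilon(K)$ is defined as before. The proof of Lemma 4.1 again shows that $v(x^k)\le\|r^k\|$ and that ε-accurate indices give $(\tau_{k-1}+\varepsilon)$-KKT points.

**Theorem 6.1 (Convergence without superlinear growth or regularity).** Let Assumption 2.1 hold, let $\phi$ be moderate, and suppose that $k\gamma_k\to\infty$. Put $\Delta=f(x^0)-f^\star$. Every run of Algorithm 2 has the following properties.

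1. $\rho_{k-1}\|r^k\|^2\le16\Delta$ for all $k\ge1$, and $r^k\to0$.
2. $\sum_{K<k\le2K}\gamma_{k-1}e_k^2\le C$ for all $K\ge1$.
3. For each $\varepsilon>\tau$, the ε-KKT iterates have density one. If $\gamma_k\to\infty$, all but finitely many iterates are ε-KKT points.
4. For the power schedules with $\alpha>0$ and $\alpha_\gamma>-1$,
$$
n_\varepsilon(K)\le K/2\quad\text{for all }K\ge C\left(\varepsilon^{-2/\alpha}+\varepsilon^{-2/(1+\alpha_\gamma)}\right).
$$

The constants depend on the problem only through $\Delta$. Neither exponent in part 4 can be lowered, even with global minimization of the subproblems.

*Proof.* Put $M_k=\|\hat y^k\|^2/(2\rho_k)$, $N_{k+1}=\|y^{k+1}\|^2/(2\rho_k)$, $D_{k+1}=\rho_k\|r^{k+1}\|^2/2$ and $T_{k+1}=\gamma_ke_{k+1}^2/2$. Let $S_k=\Phi_{\rho_k}(\hat x^k,\hat y^k)$. Since $\Phi_\rho(x^0,0)=f(x^0)$, Steps 1 and 4 give
$$
f(x^{k+1})+N_{k+1}+T_{k+1}\le S_k\le f(x^0). \tag{6.1}
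$$
Also $f(x^{k+1})\ge f^\star-D_{k+1}/8$ and $D_{k+1}\le2(N_{k+1}+M_k)$. Therefore $\frac34N_{k+1}\le\Delta+\frac14M_k$. As $M_0=0$ and $M_{k+1}\le\max\{M_k,N_{k+1}\}$, induction yields
$$
M_k,\ N_{k+1}\le2\Delta,\qquad D_{k+1}\le8\Delta,\qquad f(x^{k+1}),\ S_k\ge f(x^0)-2\Delta. \tag{6.2}
$$
With infinitely many failures, $\rho_k\to\infty$. With finitely many, $r^k$ decays geometrically. This proves part 1.

By (2.1), replacing $\rho_k$ with $\rho_{k+1}$ increases $\Phi_{\rho_k}(x^{k+1},\hat y^k)$ by at most $\frac12(\rho_{k+1}-\rho_k)\|r^{k+1}\|^2$. Steps 3 and 4 therefore give
$$
S_{k+1}\le S_k-T_{k+1}+8\Delta\Big(\frac{\rho_{k+1}}{\rho_k}-1\Big)+\frac1{k+1}.
$$
By (6.1) and (6.2), we also have $S_{k+1}\le S_k-T_{k+1}+2\Delta$. Hence
$$
T_{k+1}\le S_k-S_{k+1}+\frac1{k+1}+8\Delta\min\Big\{1,\frac{\rho_{k+1}-\rho_k}{\rho_k}\Big\}.
$$
Sum over $K\le k<2K$. The differences $S_k-S_{k+1}$ contribute at most $2\Delta$, and the terms $1/(k+1)$ at most 1. The first increase of the penalty contributes at most $8\Delta$ and raises it to at least $\hat\rho\phi(K)$. All later increases together contribute at most $8\Delta\rho_{2K}/(\hat\rho\phi(K))$, which is bounded because $\phi$ is moderate. This proves part 2.

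It follows that
$$
\#\{k\in(K,2K]:e_k>\varepsilon\}\le\frac C{\varepsilon^2\min_{K\le j<2K}\gamma_j}=o(K),
$$
and that $e_k\to0$ if $\gamma_k\to\infty$. Together with part 1, this proves part 3.

Lemma 4.4 uses only the penalty rule and the bound on $D_k$, so it applies here. If $K\ge k_\varepsilon$ and $\varepsilon^2\phi_*(K/2)\ge16\Delta$, at most one index $k>K$ has $\|r^k\|_\infty>\varepsilon$. For power schedules we then have $n_\varepsilon(K)\le1+C\varepsilon^{-2}K^{-\alpha_\gamma}$, which proves part 4.

For sharpness of the first exponent, take the problem in Theorem 3.4(4), replacing $h$ by the scalar function $2\varepsilon t$. For any multiplier and proximal center, the subproblem is strictly concave in $t$ while $4\varepsilon^2\rho_k+s^2/\gamma_k<2$. For small ε and sufficiently small $s$, this holds during the first $\kappa\varepsilon^{-2/\alpha}$ iterations. The minimizers then have $|t|=1$ and $|h|=2\varepsilon$.

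For the second exponent, minimize $-2\varepsilon x$ over $[0,1/\varepsilon]$, with $h\equiv0$ and $x^0=0$. Exact solves give $x^k=\min\{1/\varepsilon,\,2\varepsilon\sum_{j<k}\gamma_j\}$. The stationarity residual equals $2\varepsilon$ as long as $\sum_{j<k}\gamma_j\le\frac1{2\varepsilon^2}-1$. Both problems have $\Delta=2$. ∎

**Remark 6.2 (Classical updates).** If $\rho_k$ stays bounded, then $r^k$ decays geometrically and $y^k$ is bounded by (6.2). Once the penalty is constant, the two values of $\Phi$ in Step 3 differ by at most $\|y^{k+1}\|\|r^{k+1}\|+D_{k+1}$. Step 3 therefore accepts the classical multiplier update from some index on.

## 7 Conclusions

For FS-P-ALM, superlinear growth of the proximal stepsize is not needed to reach ε-KKT points, whereas superlinear growth of the penalty schedule is the exact threshold for them to have density one on all problems. Regularity of the initial point removes this threshold and improves the complexity exponent from $2/(\alpha-1)$ to $2/\alpha$. Primal-dual resets achieve the same exponent without regularity and allow a fixed proximal term. All of these exponents are sharp.

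These are worst-case results on outer iterations. A numerical comparison of the two algorithms remains to be done.

## Appendix A. The inner subproblems

**Existence of $x^{k+1}$.** Every $u\in c(x)-\mathcal C$ has $\|u\|\ge v(x)$. By (2.1) and Young's inequality,
$$
\ell_{P_k}(c(x),y^k)\ge\frac a2v(x)^2-\frac{\|y^k\|^2}{2(\underline\rho-a)}.
$$
Thus $\Psi_k$ is proper, lower semicontinuous and bounded below. Ekeland's variational principle [7] provides a point $x$ with $\Psi_k(x)\le\Psi_k(\hat x^k)$ that minimizes $\Psi_k+\tau_k\|\cdot-x\|$. Hence some $u\in\nabla\psi_k(x)+\partial f_2(x)$ has $\|u\|\le\tau_k$. Since $x=\operatorname{prox}_{f_2}(x-\nabla\psi_k(x)+u)$, nonexpansiveness gives the residual condition in Step 3. The same argument applies to Algorithm 2.

**Assumption 3.2(1).** Robinson's condition at $x^0$ states that the convex set
$$
c(x^0)+J(x^0)(\operatorname{dom}f_2-x^0)-\mathcal C
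$$
has $0$ in its interior. For $f_2=0$ this is the Mangasarian–Fromovitz condition. For each vertex of a small cube centered at $0$, choose a point of $\operatorname{dom}f_2$ that represents it in this set. The convex hull of these points and $x^0$ is a suitable $Z$.

**Assumption 3.2(2).** Suppose that $\nabla f_1$ and $J$ are Lipschitz on a ball around $x^0$, and that $\inf_k\gamma_k>0$. We have
$$
\nabla\psi_k(x)=\nabla f_1(x)+J(x)^\top\Pi(y^k+P_kc(x))+Q_k(x-x^k)
$$
and $\|Q_k(x^0-x^k)\|\le(\delta\gamma_k)^{-1/2}$. Hence $\nabla\psi_k$ is $C\omega_k$-Lipschitz on that ball, and $\|\nabla\psi_k(x^0)\|\le C\omega_k$.

The trial point $z_t=\operatorname{prox}_{tf_2}(x^0-t\nabla\psi_k(x^0))$ satisfies
$$
\|z_t-x^0\|\le Ct\omega_k+\|\operatorname{prox}_{tf_2}(x^0)-x^0\|,
$$
and the last term vanishes as $t\downarrow0$. Since $\omega_k\ge\underline\rho$, there is $t_0>0$, independent of $k$, such that every $t\le t_0/\omega_k$ passes the backtracking test
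$$
\psi_k(z_t)\le\psi_k(x^0)+\langle\nabla\psi_k(x^0),z_t-x^0\rangle+\tfrac1{2t}\|z_t-x^0\|^2.
$$
Backtracking by a fixed factor, from any trial stepsize of at least $\kappa/\omega_k$, therefore accepts some $t\ge1/(L\omega_k)$ with $L$ independent of $k$. The point $z_t$ minimizes this quadratic model plus $f_2$, so $\Psi_k(z_t)\le\inf U_k$. Any solver that takes this first step and does not increase $\Psi_k$ afterwards satisfies Assumption 3.2(2).
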